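# Extremizers of the expected missing mass under a Rényi entropy constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $\ell^1$-local maximizers of the expected missing mass $\sum_i p_i(1-p_i)^t$, for real $t\ge1$, and of its Poisson version $\sum_i p_ie^{-tp_i}$, for $t>0$, under a bound on the Rényi entropy of order $\alpha$. For Shannon entropy and integer $t$, Long proved that all but at most one of the positive coordinates are equal. We prove this in both models for every $\alpha\in[\alpha_0,\infty]$, where $\alpha_0<1$ is an absolute constant. The only exception is the degenerate pair $t=1$, $\alpha=2$ in the first model. The conclusion extends to all $\alpha\ge1/2$ once $t$ or the support size exceeds an absolute constant.

The order $1/2$ is sharp. For each $\alpha<1/2$ there are local maximizers with three distinct positive values and with arbitrarily large $t$ and support. For $\alpha\le0.47$, large $t$ and a suitable entropy budget, every global maximizer has three. Outside the degenerate pair, no order allows more than three.

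## 1 Introduction

Consider probability vectors $p$ on a finite or countably infinite alphabet $I$, and put

$$H_\alpha(p)=\frac{1}{1-\alpha}\log\sum_i p_i^\alpha,\qquad \mathcal P_{\alpha,h}(I)=\{p:H_\alpha(p)\le h\},\qquad \Phi(p)=\sum_i f(p_i).$$

Here $0<\alpha\le\infty$ and $0\le h<\infty$. As usual, $H_1$ is Shannon entropy and $H_\infty(p)=-\log\max_ip_i$. We treat two models:

$$f(u)=u(1-u)^t\quad(\text{binomial, real }t\ge1),\qquad f(u)=ue^{-tu}\quad(\text{Poisson, }t>0).$$

Thus $\Phi$ is the expected unseen mass when the sample size is an integer $t$, or is Poisson with mean $t$. *We exclude throughout the binomial pair $(t,\alpha)=(1,2)$*, for which $\Phi=1-e^{-H_2}$ is a function of the constraint. Positive coordinates are called atoms, and their distinct values are called sizes. Local maxima refer to the $\ell^1$ topology.

Berend and Kontorovich [1] described the local maximizers on a finite alphabet with no entropy constraint. Under a Shannon constraint, Berend, Kontorovich, and Zagdanski [2] showed that at most four sizes occur. Long [7, Theorems 1.1 and 5.2] reduced this to two sizes, with all atoms but at most one equal. His argument uses both $\alpha=1$ and the integrality of $t$.

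For $t=1$ the objective is a function of $H_2$, and the global problem belongs to the comparison of two Rényi entropies, studied by Harremoës and Topsøe [6] and by Sakai and Iwata [8]. Cîrtoaje's equal variable method [3] gives similar shapes when $f'$ is convex or concave as a function of $u^{\alpha-1}$, or of $\log u$ if $\alpha=1$. That hypothesis fails here in general.

**Theorem 1.1.** *There are absolute constants $\alpha_0\in(1/2,1)$ and $T<\infty$ with the following property. In either model, let $p$ be a local maximizer of $\Phi$ on $\mathcal P_{\alpha,h}(I)$. Then $p$ has finite support. Either all but at most one of its atoms are equal, or its atoms are*

$$(x,\underbrace{y,\dots,y}_{k\text{ copies}},z),\qquad x<y<z,\quad k\ge1.\tag{1.1}$$

*The form (1.1) is impossible in each of the following cases:*

*(a) $\alpha_0\le\alpha\le\infty$;*

*(b) $\alpha\ge1/2$, and either $t>T$ or $p$ has more than $T$ atoms;*

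*(c) the model is binomial and $t\le2$.*

The case $\alpha=1$ with integer $t$ is the structure theorem of [7]. Our proof for $\alpha\ge1$ consists of explicit inequalities. The constants $\alpha_0$ and $T$ come from compactness arguments, and we do not compute them. The next theorem shows that the order $1/2$ in (b) cannot be lowered, and that the size condition in (b) cannot be dropped.

**Theorem 1.2.** *(a) Fix $0<\alpha<1/2$ and $k\ge1$. In either model, for all large $t$, there is an $h$ for which some vector (1.1) is a local maximizer on every alphabet with at least $k+2$ letters.*

*(b) Fix $0<\alpha\le0.47$. In either model, for all large $t$, there is an $h$ for which every global maximizer on an alphabet with at least three letters has three sizes.*

*(c) In the binomial model with $t=3$ and $\alpha=1/2$, there is, for some $h$, a local maximizer with three distinct atoms.*

Proposition 5.1 supplies the accompanying existence statement: on an infinite alphabet with $h>0$, the maximum is attained exactly when $\alpha<2$.

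From [7] we take the comparison of an entropy curvature with an objective curvature on three coordinates, the treatment of repeated sizes, the tilted simplex average, and the concavity and telescoping steps of Section 3. The two curvatures are separated here by different bounds, which allow a varying order and a real exponent. Orders below one require a further argument of Sturm type.

Section 2 reduces the problem to (1.1), and Section 3 bounds the objective curvature. Section 4 treats $1/2\le\alpha<1$. Section 5 finishes Theorem 1.1, and Section 6 proves Theorem 1.2. The entropy curvature is estimated in Appendix A.

## 2 Reduction to three sizes

### 2.1 The possible shapes

Let $\alpha<\infty$. Put $\eta(u)=u^\alpha/(\alpha(1-\alpha))$ for $\alpha\ne1$, and $\eta(u)=-u\log u$ for $\alpha=1$. Then $\eta''=-u^{\alpha-2}$, and $H_\alpha$ is a strictly increasing function of $\sum_i\eta(p_i)$. Set

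$$R(u)=-u^{2-\alpha}f''(u),$$

on $(0,1)$ in the binomial model and on $(0,\infty)$ in the Poisson model.

**Lemma 2.1.** *For $\mu\ge0$, the function $\mu-R$ has at most two zeros, counted with multiplicity. It has at most one if $\mu=0$, if $\alpha\ge2$, or if the model is binomial with $t=1$. If $u<v<w$ and $R(u),R(w)\ge0$, then $R(v)>\min\{R(u),R(w)\}$.*

*Proof.* For binomial $t=1$ we have $R=2u^{2-\alpha}$ with $\alpha\ne2$, and the claims are clear. Otherwise $R$ changes sign once, from positive to negative, at a simple zero $u_1$. This zero is $2/(t+1)$ or $2/t$. On $(0,u_1)$, respectively,

$$\frac{uR'}{R}=2-\alpha-\frac{(t-2)u}{1-u}-\frac{u}{u_1-u},\qquad \frac{uR'}{R}=2-\alpha-tu-\frac{u}{u_1-u}.\tag{2.1}$$

Both expressions have negative derivative. For the first, use $u_1/(u_1-u)^2>(1-u)^{-2}$ and $t>1$. Thus $\log R$ has negative second derivative in $\log u$, and it has negative first derivative if $\alpha\ge2$. All the claims follow. □

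Let $p$ be a nonuniform local maximizer. On any finite set of atoms containing two sizes, the gradients of mass and of $\sum\eta(p_i)$ are independent. Hence there are multipliers $\lambda,\mu$ such that

$$\psi=f'-\mu\eta'-\lambda,\qquad \psi'=u^{\alpha-2}(\mu-R),$$

and $\psi$ vanishes at these atoms. Any two sizes determine the multipliers, so the same $\psi$ vanishes at all atoms. Lowering the entropy is feasible, so $\mu\ge0$. For finitely supported variations $v$ of the atoms, the second-order condition is

$$\sum_i\psi'(p_i)v_i^2\le0\qquad\text{whenever}\qquad\sum_iv_i=\sum_i\eta'(p_i)v_i=0.\tag{2.2}$$

By Lemma 2.1 and Rolle's theorem there are at most three sizes. In particular the support is finite.

Taking $v=(1,-1)$ on two equal atoms shows that a repeated size $u$ has $R(u)\ge\mu$. If two sizes were repeated, Lemma 2.1 would give $\psi'<0$ between them. This is impossible because both are zeros of $\psi$. So if there are at most two sizes, all atoms but at most one are equal.

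If there are three sizes $x<y<z$, then $\psi'$ has one simple zero in each gap and no others. It is negative between these zeros. Therefore

$$\mu>0,\qquad\alpha<2,\qquad\psi'(x)>0>\psi'(y),\qquad\psi'(z)>0,\tag{2.3}$$

and $t>1$ in the binomial model. Only $y$ can be repeated, which gives (1.1). Put

$$A=f'(x)-f'(y)=\mu\int_x^yu^{\alpha-2}\,du,\qquad B=f'(y)-f'(z)=\mu\int_y^zu^{\alpha-2}\,du.$$

The vector $v=(B,-\frac{A+B}k,\dots,-\frac{A+B}k,A)$ is admissible in (2.2), so

$$Q:=B^2\psi'(x)+\frac{(A+B)^2}{k}\psi'(y)+A^2\psi'(z)\le0.\tag{2.4}$$

### 2.2 The two curvatures

For a triple $x,y,z$, write $S,E,P$ for its elementary symmetric functions and $D(r)=(r+x)(r+y)(r+z)$. Denote divided differences by

$$\langle F\rangle=F[x,y,z],\qquad\langle\!\langle F\rangle\!\rangle=F[x,x,y,y,z,z].$$

With $W(u)=(u-x)(u-y)(u-z)$, we have $\langle\!\langle WF\rangle\!\rangle=\langle F\rangle$. For polynomials $\Pi$ of degree at most two and at most five, respectively,

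$$\Big\langle\frac{\Pi(u)}{u+r}\Big\rangle=\frac{\Pi(-r)}{D(r)},\qquad\Big\langle\!\!\Big\langle\frac{\Pi(u)}{u+r}\Big\rangle\!\!\Big\rangle=-\frac{\Pi(-r)}{D(r)^2}.\tag{2.5}$$

Let $V$ be the convex combination of $x,y,z$ with weights uniformly distributed on the simplex. The Hermite–Genocchi formula [4] gives $\langle F\rangle=\frac12\mathbb EF''(V)$. In particular,

$$\frac1{D(r)}=\mathbb E(r+V)^{-3},\qquad\mathbb EV^{-1}=2\int_0^\infty\frac{r\,dr}{D(r)}.\tag{2.6}$$

For $0<\alpha<2$ define

$$I_j=\int_0^\infty\frac{r^{\alpha-1+j}}{D(r)}\,dr\quad(j=0,1),\qquad m=\frac{I_1}{I_0},\qquad\mathcal K=\frac1{I_0}\int_0^\infty\frac{(r-m)^2r^{\alpha-1}}{D(r)^2}\,dr,$$

and put $\ell(u)=u+m$. For some $C_\alpha>0$,

$$\eta'(u)-\eta'(1)=C_\alpha\int_0^\infty r^{\alpha-1}\Big(\frac1{r+u}-\frac1{r+1}\Big)dr.$$

Hence (2.5) gives $\langle\eta'\rangle=C_\alpha I_0$, $\langle\ell\eta'\rangle=0$ and $\langle\!\langle\ell^2\eta'\rangle\!\rangle=-\mathcal K\langle\eta'\rangle$. At a local maximizer (1.1) it follows that

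$$\langle f'\rangle=\mu\langle\eta'\rangle>0,\qquad\langle\ell f'\rangle=0.\tag{2.7}$$

The variation $v=\ell(u)/W'(u)$, on one atom of each size, is admissible in (2.2). Since $\psi$ vanishes at the three sizes,

$$\sum\psi'(u)v^2=\langle\!\langle\ell^2\psi\rangle\!\rangle=\langle f'\rangle(\mathcal K-\mathcal J),\qquad\mathcal J:=-\frac{\langle\!\langle\ell^2f'\rangle\!\rangle}{\langle f'\rangle}.$$

Local maximality therefore requires

$$\mathcal K\le\mathcal J.\tag{2.8}$$

The following lower bound is proved in Appendix A.

**Lemma 2.2.** *If $1\le\alpha<2$, then every positive triple, distinct or not, satisfies*

$$\mathcal K>\max\Big\{\tfrac12\mathbb E(V+m)^{-1},\ \tfrac14\mathbb EV^{-1}\Big\}.$$

## 3 The coefficient comparison for real exponents

The entropy plays no role in this section.

**Lemma 3.1.** *Let $0<x<y<z$ with $S\le1$, and let $m>0$ be any number such that $\langle f'\rangle>0$ and $\langle(u+m)f'\rangle=0$. In the binomial model,*

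$$\mathcal J\le\begin{cases}0,&1<t\le2,\\ \frac14\mathbb EV^{-1},&2<t<3,\\ \frac12\mathbb E(V+m)^{-1},&t\ge3.\end{cases}$$

*The last bound also holds in the Poisson model for every $t>0$.*

*Proof.* Begin with the binomial model. Use the variable $q=1-u$, with nodes $q_1>q_2>q_3>0$ and elementary symmetric functions $e_1,e_2,e_3$. Divided differences and $W$ now refer to these nodes. Put

$$\beta=1+m,\qquad\gamma=\frac t{t+1},\qquad g_\tau=q^{\tau-1}(q-\gamma),\qquad\kappa_r=\frac1{q+r},\qquad\Delta(r)=\prod_i(r+q_i),$$

$$\mathcal L(F)=\langle(q-\beta)F\rangle,\qquad\mathcal T(F)=\langle\!\langle(q-\beta)^2F\rangle\!\rangle,\qquad b(\tau)=\mathcal L(q^\tau).$$

Since $f'=(t+1)g_t$, we have $\langle g_t\rangle>0$, $\mathcal L(g_t)=0$ and $\mathcal J=\mathcal T(g_t)/\langle g_t\rangle$.

*Step 1: fractional powers.* For $0<\theta<1$,

$$q^{\theta-1}=c_\theta\int_0^\infty r^{\theta-1}\kappa_r\,dr,\qquad c_\theta=\frac{\sin\pi\theta}{\pi}.\tag{3.1}$$

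Let $\Lambda$ be a linear combination of values and derivatives at the nodes that annihilates affine functions. Since $q(q-\gamma)\kappa_r=q-\gamma-r+r(r+\gamma)\kappa_r$, formula (3.1) gives

$$\Lambda(\kappa_r)\le0\ \text{ for all }r>0\quad\Longrightarrow\quad\Lambda(g_\tau)\le0\ \text{ for }1\le\tau\le2.\tag{3.2}$$

The endpoints follow by continuity. As $\mathcal T(\kappa_r)=-(\beta+r)^2/\Delta(r)^2$, this settles $1<t\le2$.

*Step 2: positivity.* Write $h(\tau)=\langle q^\tau\rangle$, so that $b(\tau)=h(\tau+1)-\beta h(\tau)$. The condition $\mathcal L(g_t)=0$ says $b(t)=\gamma b(t-1)$. Hence

$$b(t-1)\langle g_t\rangle=h(t)^2-h(t-1)h(t+1)=e_3^{\,t-1}\langle q^{1-t}\rangle>0.$$

The second equality follows by expanding $h(\tau)=\sum_iq_i^\tau/W'(q_i)$, and the inequality holds because $q^{1-t}$ is strictly convex. Thus $b(t)>0$.

The coefficients of $q_1^\tau,q_2^\tau,q_3^\tau$ in $b(\tau)$ have signs $-,+,-$, so $b(\tau)/q_2^\tau$ is concave. Since $b(0)=0$, the function $b$ is positive and log-concave on $(0,t]$. Consequently $b(\tau)/b(\tau-1)\ge b(t)/b(t-1)=\gamma$ for $1<\tau\le t$. Together with $b(1)=1$, this yields

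$$\mathcal L(g_\tau)\ge0\qquad(1\le\tau\le t).\tag{3.3}$$

*Step 3: the range $t\ge3$.* Let $C=\frac12\mathbb E(V+m)^{-1}$. We claim that

$$\mathcal L(\phi)\le C\phi(\beta)\qquad\text{for }\phi=\frac{q^n}{q+r},\quad r\ge0,\quad n=2,3,\dots.\tag{3.4}$$

With $\ell=\beta-q$, we have $\mathcal L(\phi)=\mathbb E(\phi'-\ell\phi''/2)$, evaluated at $q=1-V$. With $w=q/(q+r)\in(0,1]$,

$$\frac{q\phi'}\phi=n-w,\qquad\frac{q^2\phi''}\phi=(n-w)^2-n+w^2\ge0.$$

Convexity gives $\phi(\beta)\ge\phi+\ell\phi'$. Therefore

$$\phi'-\frac{\ell\phi''}2\le\frac{\phi(\beta)}{2\ell}\qquad\text{wherever}\qquad\phi-\ell\phi'+\ell^2\phi''\ge0.\tag{3.5}$$

For $n\ge3$ this condition holds everywhere, because

$$\frac{q^2(4\phi\phi''-\phi'^2)}{\phi^2}\ge3(n-1)^2-4n\ge0.$$

Averaging proves (3.4) for these $n$.

For $n=2$ we have $\mathcal L(\phi)=1-r^2(\beta+r)/\Delta(r)$. Replacing all nodes by their mean $\bar q=1-S/3$ does not decrease this quantity and does not increase $C$. So it suffices to check the condition in (3.5) at $\bar q$. Put $\xi=(\beta-\bar q)/\bar q=(S+3m)/(3-S)$. The expression in that condition, divided by $\phi$, is

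$$1-\xi-\xi(1-w)+2\xi^2(1-w)^2\ge\tfrac78-\xi.$$

By (3.3), $b(3)\ge\frac34b(2)$, where

$$b(2)=2-S-m,\qquad b(3)=3-3S+S^2-E-m(3-S).$$

Dropping $E$ and using convexity in $S\in[0,1]$, we get

$$m+S\le\frac6{9-4S}\le\frac23+\frac8{15}S.$$

Hence $3S+5m\le4$, which is $\xi\le4/5$. This completes (3.4). Taking $r=0$ also gives $b(j)\le C\beta^j$ for every integer $j\ge1$, and this is trivial for $j=0$.

Now take $n=\lfloor t\rfloor-1\ge2$. Expansion of $(q-\beta)/W$ at infinity gives the polynomial division

$$(q-\beta)q^n=W(q)\sum_{j=0}^{n-1}b(j)q^{n-1-j}+\rho(q),\qquad\deg\rho\le2.$$

Let $\mathcal R(F)=\langle\!\langle(q-\beta)\rho F\rangle\!\rangle$. Since $g_t=q^ng_{t-n}$,

$$\mathcal T(g_t)=\sum_{j=0}^{n-1}b(j)\,\mathcal L(g_{t-1-j})+\mathcal R(g_{t-n}).$$

The functional $\mathcal R$ annihilates affine functions. By (2.5) and (3.4),

$$\mathcal R(\kappa_r)=\frac{(\beta+r)\rho(-r)}{\Delta(r)^2}=(\beta+r)\mathcal L(q^n\kappa_r)\langle\kappa_r\rangle\le C\beta^n\langle\kappa_r\rangle.$$

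So (3.2) gives $\mathcal R(g_{t-n})\le C\beta^n\langle g_{t-n}\rangle$. Using (3.3) and $\mathcal L(g_\tau)=\langle g_{\tau+1}\rangle-\beta\langle g_\tau\rangle$, we conclude that

$$\mathcal T(g_t)\le C\sum_{j=0}^{n-1}\beta^j\mathcal L(g_{t-1-j})+C\beta^n\langle g_{t-n}\rangle=C\langle g_t\rangle.$$

*Step 4: the range $2<t<3$.* Now let $C=\frac14\mathbb EV^{-1}$ and $b_2=b(2)=e_1-\beta>0$. Define

$$\Lambda(F)=\mathcal T(F)-C\langle F\rangle+\frac C{b_2}\mathcal L(F).$$

We must show that $\Lambda(g_t)\le0$. Since $\Lambda(q^2)=0$, formula (3.1) with $\theta=t-2$ gives

$$\Lambda(g_t)=-c_\theta\int_0^\infty r^{\theta-1}(r+\gamma)\Lambda(q^2\kappa_r)\,dr,$$

$$\Lambda(q^2\kappa_r)=\frac{C(e_2r+e_3)}{b_2\Delta(r)}-\frac{r^2(\beta+r)^2}{\Delta(r)^2}.$$

As $\Delta(r)(e_2r+e_3)\ge e_2r^2(r^2+e_1r+e_2)$, it is enough to prove

$$Ce_2\ge b_2,\qquad Ce_1e_2\ge2b_2\beta,\qquad Ce_2^2\ge b_2\beta^2.\tag{3.6}$$

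Put $c=\sqrt{E/3}$. Maclaurin's inequalities give $c\le1/3$ and $P\le c^3$. Apply Cauchy–Schwarz to $\int_0^\infty r(r+c)^{-3}dr=1/(2c)$ and use (2.6):

$$\frac1{2C}\le4c^2\int_0^\infty\frac{rD(r)}{(r+c)^6}\,dr=\frac{4c}5+\frac S5+\frac{2E}{15c}+\frac P{5c^2}\le\frac{1+7c}5.$$

With $\delta=1-S$ we have $e_1=2+\delta$ and $e_2=1+2\delta+3c^2$. Moreover,

$$5e_2-2(1+\delta)(1+7c)=(1-3c)(3-5c)+\delta(8-14c)\ge0,$$

$$25(1+4\delta+6c^2)-12(1+\tfrac52\delta)(1+7c)=(150c^2-84c+13)+70\delta(1-3c)>0.$$

Hence $Ce_2\ge1+\delta$ and $Ce_2^2\ge\frac65(1+\frac52\delta)$. On the other side, $b_2+\beta=e_1$ and $\beta>1$ give

$$b_2\le1+\delta,\qquad2b_2\beta\le\frac{e_1^2}2\le e_1(1+\delta),\qquad b_2\beta^2\le\frac{4e_1^3}{27}\le\frac65\Big(1+\frac52\delta\Big).$$

This proves (3.6).

*Step 5: the Poisson model.* Let $f_n(u)=u(1-u)^n$. The functions $F_n(u)=f_n'(tu/n)$ converge to $f'$ locally uniformly, together with their derivatives. So $\langle F_n\rangle>0$ for large $n$, and $m_n=-\langle uF_n\rangle/\langle F_n\rangle\to m$. Apply Step 3 to $f_n$, the triple $(t/n)(x,y,z)$ and the number $tm_n/n$. Both sides of the bound have degree $-1$ under this rescaling, so we may undo it and let $n\to\infty$. □

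## 4 Orders between one half and one

**Proposition 4.1.** *Among all local maximizers (1.1) with $1/2\le\alpha<1$, in both models and for all $h$, the numbers $t$ and $k$ are bounded above and $y$ is bounded away from zero.*

*Proof.* By (2.8) and Lemma 3.1, $t>2$ in the binomial model. In this proof we multiply all atoms by $t$, so that $x+ky+z=t$. Set $g(u)=f'(u/t)$, $a=-g'$ and $\nu=1-\alpha$. After rescaling $\mu$, we have

$$\psi'=\mu u^{-1-\nu}-a,$$

and (2.3) and (2.4) keep their form.

The explicit formulas give $a\le2$ and $1-2u\le g(u)\le\max\{1-u,0\}$. Since $\psi'(y)<0$, we have $\mu<2y^{1+\nu}$ and $a(y)>0$, whence $y<2$. By (2.1), the rescaled $R$ increases on $(0,1/4]$, so $z>1/4$. Therefore

$$A\ge\frac y2-2x,\qquad\frac14-2y\le B\le\mu y^{-\nu}\log\frac zy\le2y\log\frac zy.\tag{4.1}$$

If $z$ is bounded, the second chain keeps $y$ away from zero. Since $z\le t$ and $k\le t/y$, it suffices to bound $t$.

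Suppose that $t\to\infty$ along a sequence of maximizers. Then $g$ converges to $g_0(u)=(1-u)e^{-u}$ with all derivatives on compact subsets of $[0,\infty)$. Also $|g(u)|\le2(1+u)e^{-u/2}$ on $[0,t]$ for $t\ge2$. Pass to a subsequence along which $\nu,\mu,x,y,z$ have limits $\nu_0,\mu_0,x_0,y_0,z_0$, with $z_0\le\infty$, and along which $x/y$ converges. We show that $Q>0$ eventually, contradicting (2.4). The symbol $\asymp$ means equality up to positive factors that are bounded above and below along the sequence.

*Case 1: $z_0<\infty$.* Here $y_0>0$ and $k\to\infty$. The functions $\psi$ converge smoothly on compact subsets of $(0,\infty)$ to a limit $\psi_0$.

Suppose $x_0>0$. By Lemma 2.1, $\psi_0$ has at most three zeros with multiplicity, so $\psi_0[x_0,y_0,z_0,u]$ never vanishes. Hence $|\psi'|\asymp|W'|$ at $x,y,z$. Also $A\asymp\mu(y-x)$ and $B\asymp\mu(z-y)$. It follows that

$$B^2\psi'(x)+A^2\psi'(z)\asymp\mu^2(y-x)(z-y)(z-x)^2\asymp(A+B)^2|\psi'(y)|.$$

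Since $k\to\infty$, we get $Q>0$.

Suppose $x_0=0$. Then $\int_x^yu^{-1-\nu}du\to\infty$, so $\mu_0=0$ and $B\to0$, while $A\to1-g_0(y_0)>0$. Now $\psi_0$ differs from $g_0$ by a constant, and has at most two zeros with multiplicity. Thus $\psi'(z)\asymp z-y\asymp|\psi'(y)|$, and again $Q>0$.

In the remaining cases $z\to\infty$, so $g(z)\to0$. Define

$$\sigma(u)=\int_u^zv^{-1-\nu}\,dv,\qquad\Gamma=g-g(z),\qquad\varepsilon(u)=-\frac{u\sigma'}\sigma=\frac{\nu}{1-(u/z)^\nu}.$$

Then $\psi=\Gamma-\mu\sigma$, and

$$\nu\le\varepsilon\le\nu+\frac1{\log(z/u)},\qquad u\varepsilon'=\varepsilon(\varepsilon-\nu).$$

In particular $\varepsilon\to\nu_0$ uniformly on $(0,2]$. Since $A+B=\mu\sigma(x)$, $B=\mu\sigma(y)$ and $\psi'(z)>0$, it suffices to prove

$$\frac{\psi'(x)}{\sigma(x)^2}>\frac{|\psi'(y)|}{\sigma(y)^2}.\tag{4.2}$$

*Case 2: $z\to\infty$ and $\omega=y/x\to\infty$.* Note that $|\psi'(y)|\le a(y)\le2$.

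If $\nu_0<1/2$, use $\sigma(y)/\sigma(x)=\omega^{-\nu_0+o(1)}$. From (4.1) and $A\le\mu x^{-\nu}\log\omega$ we get

$$\psi'(x)\ge\frac{\omega/2-2}{\log\omega}-2.$$

So the ratio of the two sides of (4.2) tends to infinity.

If $\nu_0=1/2$, then

$$\frac{\sigma(y)}{\sigma(x)}=\omega^{-\nu}\frac{\varepsilon(x)}{\varepsilon(y)}\sim\omega^{-\nu}\ge\omega^{-1/2}.$$

As $\Gamma(x)\to1$, we have $\Gamma(y)=\Gamma(x)\sigma(y)/\sigma(x)\to0$, and so $y\to1$. Also $x\psi'(x)=\varepsilon(x)\Gamma(x)-xa(x)\to1/2$. Therefore

$$\liminf\frac{\sigma(y)^2}{\sigma(x)^2}\psi'(x)\ge\frac12>\frac1e=\lim a(y),$$

which gives (4.2).

*Case 3: $z\to\infty$ and $x\asymp y$.* Let $G=\Gamma/\sigma$, and let $\partial=\sigma^{-1}\,d/du$. Then $G=\mu$ at $x$ and $y$, and $G>\mu$ between them. At both endpoints $\partial G=\psi'/\sigma^2$. Put $U=\partial^2G/G$. Integration by parts gives

$$(\partial G(x))^2-(\partial G(y))^2=-\int_x^yU\,(G^2)'\,du=\int_x^y(G^2-\mu^2)\,U'\,du.$$

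Hence (4.2) follows if $U'>0$ on $[x,y]$. Differentiation yields

$$\sigma^2U=\frac{\Gamma''}\Gamma+\frac{3\varepsilon\Gamma'}{u\Gamma}+\frac{\varepsilon(3\varepsilon-1-\nu)}{u^2}.\tag{4.3}$$

Suppose $y_0>0$. The inequalities $\Gamma(x)>0$ and $\varepsilon(x)\Gamma(x)>xa(x)$ force $x_0<1$. Then $g_0(y_0)=(x_0/y_0)^{\nu_0}g_0(x_0)>0$, so $y_0<1$. On compact subsets of $(0,1)$, the function $\sigma(1)^2U$ converges in $C^1$ to

$$-\nu_0(1-2\nu_0)u^{2\nu_0-2}-6\nu_0u^{2\nu_0-1}+u^{2\nu_0}\Big(1+\frac{2-3\nu_0}{1-u}\Big).$$

Because $0\le\nu_0\le1/2$, the first two terms are nondecreasing and the third has positive derivative. Thus $U'>0$ on $[x,y]$ eventually.

Suppose $y_0=0$. At a zero of $G'$ in $(x,y)$ we have $\varepsilon=ua/\Gamma\sim2u$. Since $|(\log\varepsilon)'|\le\varepsilon/u$ and $x\asymp y$, it follows that $\varepsilon\asymp y$ throughout $[x,y]$. Hence $\nu=O(y)$ and $\varepsilon'=O(y)$ there. Also $\Gamma\to1$, with bounded derivatives. By (4.3),

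$$\sigma^2U'=(\sigma^2U)'+\frac{2\varepsilon}u\sigma^2U=\frac{2\varepsilon}{u^3}+O(y^{-1}).$$

The main term is $\asymp y^{-2}$, so $U'>0$ in this case too. □

## 5 Completion of the proof and attainment

*Proof of Theorem 1.1.* First let $\alpha=\infty$, and fix a largest atom $z$. Suppose that two other atoms satisfy $x<y$. Transfers between them are feasible, so $f'(x)=f'(y)$. The only sign change of $f''$ then lies below $y$, and $f$ is strictly convex near $[y,z]$. Moving a little mass from $y$ to $z$ is feasible and increases $\Phi$, a contradiction. So all atoms other than $z$ are equal.

For finite $\alpha$, Section 2.1 gives the two possible shapes. It also excludes (1.1) when $\alpha\ge2$, and in the binomial model when $t=1$. Since $\mathcal K>0$, part (c) follows from (2.8) and Lemma 3.1. For $1\le\alpha<2$, Lemmas 2.2 and 3.1 give $\mathcal J<\mathcal K$, contradicting (2.8). Together with Proposition 4.1, this proves (b), and it proves (a) for $\alpha\ge1$.

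It remains to exclude a sequence of maximizers (1.1) with $\alpha\uparrow1$. We use the original, unscaled atoms. By Proposition 4.1, $y$ stays away from zero along such a sequence. By (2.8), Lemma 3.1 and (2.6),

$$\mathcal K\le\max\Big\{\tfrac12\mathbb E(V+m)^{-1},\ \tfrac14\mathbb EV^{-1}\Big\}\le\int_0^\infty\frac{r\,dr}{D(r)}\le\frac1y.\tag{5.1}$$

If a subsequence of the triples converges to a positive triple, the first inequality passes to the limit and contradicts Lemma 2.2 at $\alpha=1$.

Otherwise $x\to0$. Let $c$ denote positive constants. We have $I_1\ge c$. The inequality $r+x\ge r^{9/10}x^{1/10}$ gives $I_0=O(x^{-1/10})$ for $\alpha\ge0.95$. Hence $m\ge cx^{1/10}\ge2x$ eventually. On $[0,x]$ we have $D\le8x$ and $r^{\alpha-1}\ge1$, so

$$\mathcal K\ge\frac{x(m/2)^2}{(8x)^2I_0}\ge cx^{-7/10}\longrightarrow\infty.$$

This contradicts (5.1). □

The splitting argument in the next proof, and its compactness argument for $\alpha\le1$, are those of [2].

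**Proposition 5.1.** *On a finite alphabet the maximum of $\Phi$ is attained. On an infinite alphabet, every local maximizer has $H_\alpha(p)=h$. If moreover $h>0$, the maximum is attained exactly when $\alpha<2$. For $\alpha\ge2$ the supremum is $1-c+f(c)$, where $c=e^{-(1-1/\alpha)h}$.*

*Proof.* The finite case is compactness. Let $I$ be infinite. Since $f(u)/u$ is strictly decreasing, splitting an atom increases $\Phi$. A local maximizer has finite support, so a small piece can be split off unless $H_\alpha(p)=h$.

Take a maximizing sequence of nonincreasing vectors that converges coordinatewise to $p$. The $i$th coordinate of each vector is at most $1/i$. If $\alpha\le1$, then $H_1\le H_\alpha\le h$ bounds the mass beyond index $N$ by $h/\log(N+1)$. So the convergence holds in $\ell^1$, and Fatou's lemma shows that $p$ is feasible. It is therefore a maximizer.

For $\alpha>1$, feasibility means $\|p\|_\alpha\ge c$. Write $\Phi=1-\sum\varphi(p_i)$, where $\varphi(u)=u-f(u)=O(u^2)$ has positive derivative on $(0,1]$. Any subprobability vector $v$ with $\|v\|_\alpha\ge c$ satisfies $1-\sum\varphi(v_i)\le\sup\Phi$, as one sees by spreading its deficit over many new letters.

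Let $1<\alpha<2$. By dominated convergence, the limit $p$ is such a vector and attains equality. Suppose its mass is less than one. Add an atom $\epsilon$, and lower $p_1$ so as to preserve $\|p\|_\alpha$. The decrease in $p_1$ has order $\epsilon^\alpha$, while the new atom adds only $O(\epsilon^2)$ to $\sum\varphi$. For small $\epsilon$ this exceeds the supremum, a contradiction. So $p$ is a maximizer.

Let $\alpha\ge2$. The function $\varphi(u)/u^2$ is nonincreasing, and it is strictly decreasing except for binomial $t=1$. For feasible $p$ with $w=\|p\|_\alpha$,

$$\sum_i\varphi(p_i)\ge\frac{\varphi(w)}{w^2}\|p\|_2^2\ge\varphi(w)\ge\varphi(c).$$

The last inequality is strict for a point mass. For any other $p$, the first is strict if $\alpha=2$ and the second is strict if $\alpha>2$. The subprobability vector $(c)$ shows that the bound is approached. □

## 6 Maximizers with three sizes

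**Lemma 6.1.** *Let $0<\alpha<1$, and let $p$ be nonuniform with finite support. Suppose that $\psi$ vanishes at its atoms for some $\lambda$ and some $\mu>0$, and that (2.2) is strict for all admissible $v\ne0$. Then $p$ is a local maximizer for $h=H_\alpha(p)$ on every alphabet containing its support.*

*Proof.* Let $p'$ be feasible and close to $p$, with mass $\epsilon$ outside the support of $p$. Let $d_1$ and $d_2$ be the changes in $\sum p_i$ and $\sum\eta(p_i)$ over that support. Then $d_1=-\epsilon$, and subadditivity of $\eta$ gives $d_2\le-\eta(\epsilon)$.

A quadratic form that is negative definite on the kernel of a linear map becomes negative definite after subtracting a large multiple of the squared norm of that map [5]. Taylor's formula therefore gives, for some constant $M$,

$$\Phi(p')-\Phi(p)\le\epsilon+\lambda d_1+\mu d_2+M(d_1^2+d_2^2)\le O(\epsilon)-\tfrac\mu2\eta(\epsilon).$$

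The right side is nonpositive near $p$ because $\alpha<1$. □

*Proof of Theorem 1.2.* (a) Let $F(y)=f'(y)-f'(1-ky)$. As $t\to\infty$, the function $F(s/t)$ tends to $(1-s)e^{-s}$ in $C^1[1/2,3/2]$. So for large $t$ there is a zero $y_0\sim1/t$ of $F$ with $F'(y_0)<0$ and $f''(y_0)<0$. Fix such a $t$.

For small $x>0$ put $z=1-x-ky$, and consider the equation

$$\frac{f'(y)-f'(z)}{\eta'(y)-\eta'(z)}=\frac{f'(x)-f'(y)}{\eta'(x)-\eta'(y)}.$$

The right side is positive and of order $x^{1-\alpha}$, uniformly for $y$ near $y_0$. At $x=0$ the left side changes sign at $y_0$. Hence there are solutions $y\to y_0$ as $x\downarrow0$. Taking the common value as $\mu$ makes $\psi$ vanish at $x,y,z$ for a suitable $\lambda$.

Now $B=O(x^{1-\alpha})$ and $\psi'(x)=O(1/x)$, so $B^2\psi'(x)=O(x^{1-2\alpha})\to0$. Therefore

$$Q\longrightarrow(1-f'(y_0))^2\,\frac{F'(y_0)}k<0,\qquad\psi'(y)\longrightarrow f''(y_0)<0.$$

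The admissible space is spanned by the vector defining $Q$ and the zero-sum vectors on the middle block. These two parts are orthogonal for the form (2.2), which is therefore negative definite. Lemma 6.1 applies.

(b) Let $(1-y_0,y_0)$, with $y_0\le1/2$, maximize $\Phi$ among laws on two letters. As $t\to\infty$, the contribution of the larger atom is exponentially small. Hence $ty_0\to1$, and $t\Phi\to1/e$ for this law.

Choose $h$ by $e^{(1-\alpha)h}=1+y_0^\alpha$. The two-letter optimum then has entropy below $h$, and splitting improves it. So every global maximizer $p$ has at least three atoms and satisfies $t\Phi(p)\ge1/e-o(1)$.

Let $1-L$ be its largest atom. Since $(1-L)^{\alpha-1}\le\sum p_i^\alpha\to1$, we have $L\to0$. If $p$ has at most two sizes, Theorem 1.1 shows that its other atoms are $k\ge2$ copies of some $y$. Then

$$ky^\alpha\le y_0^\alpha+L,\qquad L\le L^{1-\alpha}ky^\alpha.$$

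Thus $ty\le(1+o(1))k^{-1/\alpha}$, uniformly in $k$. Also $t\Phi(p)\le kty\,e^{-ty}+o(1)$.

For $k\ge3$ this is at most $1/3+o(1)$. For $k=2$, the inequality $2^{-1/0.47}<0.23$ bounds it by $0.46e^{-0.23}+o(1)<0.366+o(1)$. Both bounds contradict $1/e>0.367$.

(c) On three letters, $\Phi=E-2E^2+5P$. Near a triple of distinct positive atoms, $c=\sum\sqrt{p_i}$ and $r=\sqrt P$ are local coordinates on the simplex, and $E=(c^2-1)^2/4-2cr$. The entropy $H_{1/2}$ depends only on $c$, and

$$\partial_r\Phi=10r-2c(1-4E),\qquad\partial_r^2\Phi=10-16c^2<0.$$

The first derivative is negative near $(0,0,1)$ and positive near the uniform law. By connectedness it vanishes at some $0<x<y<z$. There $\mu\langle\eta'\rangle=\langle f'\rangle=5$, so $\mu>0$, and Lemma 6.1 applies. □

## A The Rényi curvature estimate

*Proof of Lemma 2.2.* Write $\mathrm B$ for the beta function. Let $V_2$ be the uniform simplex average of $x,x,y,y,z,z$. The Hermite–Genocchi formula gives $D(r)^{-2}=\mathbb E(r+V_2)^{-6}$. Hence, for $j=0,1,2$,

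$$M_j:=\int_0^\infty\frac{r^{\alpha-1+j}}{D(r)^2}\,dr=\mathrm B(\alpha+j,6-\alpha-j)\,\mathbb EV_2^{\alpha+j-6}.$$

Cauchy–Schwarz yields

$$M_1^2\le\frac{\alpha(4-\alpha)}{(\alpha+1)(5-\alpha)}M_0M_2.$$

Completing the square, we obtain

$$I_0\mathcal K=M_2-2mM_1+m^2M_0\ge m^2\Big(M_0-\frac{M_1^2}{M_2}\Big)\ge\frac{5m^2M_0}{(\alpha+1)(5-\alpha)}.\tag{A.1}$$

The second inequality is strict for a nonconstant triple. For a constant triple, equality in the first would require $(\alpha+1)/(4-\alpha)=\alpha/(2-\alpha)$, that is, $\alpha=2/3$. So the overall inequality is always strict.

Let $N=\mathbb EV^{\alpha-3}$, and let $\tilde{\mathbb E}$ denote expectation after tilting the law of $V$ by $V^{\alpha-3}/N$. By (2.6),

$$I_0=\mathrm B(\alpha,3-\alpha)N,\qquad m=\frac\alpha{2-\alpha}\tilde{\mathbb E}V.$$

Both sides of the lemma are homogeneous of degree $-1$ in the triple, so we may assume $\tilde{\mathbb E}V=1$. Then $m=\alpha/(2-\alpha)\ge1$, and Jensen's inequality gives

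$$Y:=\tilde{\mathbb E}\frac2{V+1}\ge1.$$

Let $V'$ be an independent copy of $V$. Use (2.6) twice, together with

$$\Big(1+\frac rV\Big)\Big(1+\frac r{V'}\Big)\le\Big(1+\frac{r(V+V')}{2VV'}\Big)^2.$$

Integrating in $r$, and then applying Jensen's inequality in $V'$ and to the power $\alpha\ge1$, we get

$$M_0\ge\mathrm B(\alpha,6-\alpha)N^2\,\tilde{\mathbb E}\Big(\frac2{V+V'}\Big)^\alpha\ge\mathrm B(\alpha,6-\alpha)N^2Y^\alpha\ge\mathrm B(\alpha,6-\alpha)N^2Y.$$

Substitution in (A.1) gives

$$\mathcal K>\frac1{12}\cdot\frac{\alpha^2}{\alpha+1}\cdot\frac{3-\alpha}{2-\alpha}\cdot\frac{4-\alpha}{2-\alpha}\,NY\ge\frac{NY}4,$$

since each of the three fractions involving $\alpha$ increases on $[1,2)$.

It remains to compare $NY$ with the two averages. Concavity gives

$$\mathbb EV^{-1}=N\tilde{\mathbb E}V^{2-\alpha}\le N\le NY.$$

Next, $V^{3-\alpha}\le\frac{3-\alpha}2V^2+\frac{\alpha-1}2$ by the weighted arithmetic–geometric mean inequality. Also $\tilde{\mathbb E}\frac{V^2}{V+1}=\tilde{\mathbb E}\frac1{V+1}$, because $\tilde{\mathbb E}V=1$. Therefore

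$$\mathbb E\frac1{V+m}\le N\tilde{\mathbb E}\frac{V^{3-\alpha}}{V+1}\le\frac{NY}2.$$

Both bounds of the lemma follow. □
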